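# The sharp saturation threshold for stable seasonal cycles in a networked SIR model

Claude

*Autonomous unpublished manuscript*

## Abstract

Epidemic-guided deep learning steers a neural forecaster with a networked SIR model whose incidence is $\beta SI/(1+\alpha I)$. With constant coefficients this model converges to an equilibrium, but tuberculosis data are seasonal. We study how far stability survives when the recruitment, transmission and recovery rates are $T$-periodic and equal at all nodes. Let $\mu$ be the death rate, let $\alpha>0$, and put $q(t)=\int_0^\infty\beta(t+s)e^{-\mu s}ds$. If
$$\max q\le\alpha\coth(\mu T/2)$$
and $\mathcal R_0>1$, there is exactly one spatially uniform endemic cycle of period $T$, whatever the recruitment and recovery rates. It is linearly stable on every graph. It is globally stable on a single node, on graphs that mix fast enough, and under weak enough mobility.

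If the inequality fails by any margin, we construct recruitment and recovery rates for which every such cycle is unstable and the model has a horseshoe. These examples have a short infectious period and $\mathcal R_0$ slightly above one. In this family, seasonal case counts known to precision $\eta$ limit every forecaster to a worst-case horizon of $O(\log(1/\eta))$ seasons. For constant $\beta$ the threshold is $\beta=\alpha\mu\coth(\mu T/2)$. Global stability on all graphs at all mobility rates is proved under the stronger condition $\max q\le\alpha$.

## 1 Introduction

Tuberculosis (TB) notifications rise and fall with the calendar. Barman, Panja, Mishra and Chakraborty [1] detect annual seasonality in 26 of 47 Japanese prefectures and in 30 of 31 Chinese provinces. Their Epidemic-Guided Deep Learning (EGDL) forecasters draw on a modified networked SIR (MN-SIR) model, which combines saturated incidence [2] with graph Laplacian diffusion [3]. Their main theoretical result is global stability, so the mechanistic guide eventually forgets errors in its initial state. That result assumes constant coefficients. A guide that follows the seasons would need the same property under periodic forcing.

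The forced SIR model is much less well understood. For bilinear incidence, Katriel [4] proved that an endemic periodic solution exists whenever $\mathcal R_0>1$, and noted that perturbation theory gives stability under weak forcing. Ruiz-Herrera [5] studied stable and unstable endemic solutions. Smith [6] constructed subharmonics, and chaos has been proved for several forms of incidence and forcing [7–9]. Thus both regular and chaotic regimes are known to exist. To our knowledge, no sharp criterion for global stability under seasonality of arbitrary shape and amplitude was known, even for one population.

We show that saturation provides such a criterion. Our contributions are the following.

- We prove stability of the seasonal cycle under an explicit condition involving $\coth(\mu T/2)$. Stability is linear on every graph, and global on one node, under fast mixing, and under weak mobility (Theorem 1). The theorem also covers bilinear incidence.
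- For $\alpha>0$ and every transmission profile beyond the threshold, we construct recruitment and recovery rates that give instability and chaos (Theorem 2). The constant therefore cannot be improved (Corollary 1).
- For these examples we prove a lower bound on forecast error that holds for every architecture (Theorem 3).

## 2 Motivating Examples

The first example comes from the proof of Theorem 2 in [1], which builds alternating upper and lower bounds. The first bounds $A_1^S,B_1^S$ for the susceptibles satisfy
$$\beta B_1^S-(\gamma+\mu)=\Big(1-\frac{\beta}{\alpha\mu}\Big)\big(\beta A_1^S-(\gamma+\mu)\big).$$
The proof needs the left side to be positive, so it tacitly assumes $\beta<\alpha\mu$. A restriction of this kind appears in the iteration method of Xu and Ma [10], and McCluskey [11] removed it with a Lyapunov functional. The theorem in [1] can be repaired in the same way (Section 4.3). With seasonality, however, the ratio $\beta/(\alpha\mu)$ matters.

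The second example is a heuristic that shows why. Suppose that $\beta$ is constant and that each period contains one brief outbreak. Put $\rho=e^{-\mu T}$. An excess $\zeta$ of immune individuals lowers the accumulated growth of the infection by $\beta(1-\rho)\zeta/\mu$ before the next outbreak. Saturation converts this into $\beta(1-\rho)\zeta/(\alpha\mu)$ fewer cases. The excess is therefore multiplied by
$$\rho-\frac{\beta(1-\rho)}{\alpha\mu},$$
which equals $-1$ when $\beta=\alpha\mu\coth(\mu T/2)$. Section 5 makes this mechanism rigorous. Section 4 shows that on one node no forcing and no perturbation, however large, destroys stability earlier. For annual forcing and a 70-year lifespan, $\coth(\mu T/2)$ is about 140.

## 3 Preliminaries

### 3.1 Graphs and Classical Tools

Let $G=(V,E)$ be a finite connected undirected graph, possibly a single node. Write $\Delta f(x)=\sum_{y\sim x}(f(y)-f(x))$ and $\operatorname{osc}f=\max f-\min f$. We use three standard results.

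- **Green's formula.** $\sum_x f\,\Delta g=-\sum_{\{x,y\}\in E}(f(y)-f(x))(g(y)-g(x))$.
- **Massera's theorem** [12]. Consider a continuous $T$-periodic system on $\mathbb R^2$ that is locally Lipschitz in the state. If all solutions exist for all future times and one is bounded in the future, then a $T$-periodic solution exists.
- **Poincaré–Miranda theorem.** A continuous map from a box in $\mathbb R^k$ to $\mathbb R^k$ has a zero if, for each $i$, its $i$th component has opposite signs on the two faces normal to the $i$th axis.

### 3.2 Related Methods: A Review

Comparing a signal with its shifts by whole periods underlies Altshuller's multipliers for periodic feedback systems [13, 14]. We use the same shifts, but to rank the values taken during a single excursion. The splitting of a network linearization into Laplacian modes is standard [15]. Maps from one outbreak to the next appear in [16, 17]. Our passage from a limit map to a horseshoe uses covering relations [18].

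## 4 Seasonal MN-SIR Model

### 4.1 Model Formulation

Let $\mu,\sigma>0$ and $\alpha\ge0$. Let $\Lambda,\beta,\gamma$ be positive, continuous, $T$-periodic functions of time. We consider
$$
\begin{aligned}
\partial_tS-\sigma\Delta S&=\Lambda(t)-\frac{\beta(t)SI}{1+\alpha I}-\mu S,\\
\partial_tI-\sigma\Delta I&=\frac{\beta(t)SI}{1+\alpha I}-(\gamma(t)+\mu)I .
\end{aligned}\tag{1}
$$
Constant coefficients give the model of [1]. A solution is *uniform* if it is the same at every node. A *seasonal cycle* is a positive, uniform, $T$-periodic solution. It is *linearly stable* if all its Floquet multipliers lie in the open unit disc. It is *globally stable* if it also attracts every solution with $S,I\ge0$ and $I(\cdot,0)\not\equiv0$.

Define
$$
q(t)=\int_0^\infty\beta(t+s)e^{-\mu s}ds,\qquad h(t)=\alpha+\frac{\beta(t)+\alpha\mu}{\gamma(t)},
$$
$$
\Theta=\max_t\frac{q(t)}{h(t)},\qquad \mathcal R_0=\frac{\int_0^Tq\Lambda\,dt}{\int_0^T(\gamma+\mu)\,dt}.
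$$
Note that $\dot q=\mu q-\beta$ and $h>\alpha$. For constant coefficients, $q=\beta/\mu$ and $\mathcal R_0$ agrees with [1].

In the variables $U=\ln I+\alpha I$ and $P=S+I$, the model becomes
$$
\begin{aligned}
\partial_tU&=\sigma(I^{-1}+\alpha)\Delta I+\beta P-(\gamma+\mu)-h\gamma I,\\
\partial_tP&=\sigma\Delta P+\Lambda-\mu P-\gamma I .
\end{aligned}\tag{2}
$$
Here $I$ is a smooth increasing function of $U\in\mathbb R$. With $Q=U+qP$ and $f=q\Lambda-\gamma-\mu$, we obtain
$$
\partial_tQ=\sigma(I^{-1}+\alpha)\Delta I+\sigma q\Delta P+f-(h+q)\gamma I. \tag{3}
$$
The mean of $f$ is positive exactly when $\mathcal R_0>1$.

### 4.2 Seasonal Cycles

The first lemma is of a standard kind; compare [4].

**Lemma 4.1.** *Nonnegative solutions of (1) exist for all future times and satisfy $\limsup_{t\to\infty}\max_xP\le\max\Lambda/\mu$. A seasonal cycle exists if and only if $\mathcal R_0>1$.*

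Appendix A.1 contains the proof.

Fix a cycle $(U^*,P^*)$. On one node, set $u=U-U^*$ and $v=q(P-P^*)$, and use the time $s=\int_0^t\beta/q$. Since $\beta/q=\mu-\dot q/q$, the period becomes $p=\mu T$. System (2) turns exactly into
$$
u'=v-H(s)\phi(s,u),\qquad v'=-v-\phi(s,u), \tag{4}
$$
where $H=h/q$ and $\phi=q^2\gamma(I-I^*)/\beta$. We study (4) under the following hypothesis.

**(H)** The functions $H$ and $\phi$ are continuous and $p$-periodic in $s$. The function $\phi$ is locally Lipschitz and strictly increasing in $u$, with $\phi(s,0)=0$. Finally, $H_0:=\min H>\tanh(p/2)$.

No bound is placed on the size or slope of $\phi$. The next lemma is the main estimate of the paper.

**Lemma 4.2 (Excursion inequality).** *Assume (H). If $s_0<s_1$ are consecutive zeros of $u$ along a nonzero solution of (4), then $|v(s_1)|<|v(s_0)|$.*

**Lemma 4.3.** *Under (H), every solution of (4) on $[0,\infty)$ tends to zero.*

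These lemmas are proved in Appendices A.2 and A.3.

### 4.3 Stability Analysis

Let $d_G(s)\in[0,1]$ be the least constant such that $\operatorname{osc}(e^{s\sigma\Delta}g)\le d_G(s)\operatorname{osc}g$ for all $g$. This is the usual mixing coefficient of the random walk on $G$. Put
$$q_G(t)=\int_0^\infty\beta(t+s)e^{-\mu s}d_G(s)\,ds\le q(t).$$

**Theorem 1.** *Suppose that $\mathcal R_0>1$ and $\Theta<\coth(\mu T/2)$. Then (1) has exactly one seasonal cycle, and it is linearly stable for every $G$ and $\sigma$. It is globally stable in each of the following cases:*

1. *$G$ is a single node;*
2. *$q_G(t)<h(t)$ for all $t$;*
3. *$\sigma$ is below a positive constant that depends on $G$ and the coefficients.*

Appendix A.4 contains the proof.

Case 2 holds on any fixed graph when $\sigma$ is large. It holds for all graphs and all $\sigma$ when $\Theta<1$. For constant $\beta\le\alpha\mu\coth(\mu T/2)$, it holds whenever
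$$\int_0^\infty e^{-\mu s}d_G(s)\,ds\le\mu^{-1}\tanh(\mu T/2).$$
For small $\mu T$, this asks the walk to mix within about half a period.

The theorem also applies to the classical model with $\alpha=0$. Since $\coth z>1/z$, the condition on $\Theta$ then follows from $T\max\gamma\,\max\beta\le2\min\beta$.

**Remark.** For constant coefficients and $\mathcal R_0>1$, no condition on $\Theta$ is needed. Let
$$\mathcal L=\sum_x\Big[\int_{I^*}^{I}(z-I^*)(z^{-1}+\alpha)\,dz+\frac{\beta}{2\gamma}(P-P^*)^2\Big].$$
The integrand is increasing in $z$. Hence (2) and Green's formula give
$$\dot{\mathcal L}\le-\sum_x\big[h\gamma(I-I^*)^2+\beta\mu\gamma^{-1}(P-P^*)^2\big].$$
The sublevel sets of $\mathcal L$ are compact in $\{I>0\}$. This standard argument confirms Theorem 2 of [1] for all parameters.

## 5 Limits of Epidemic-Guided Forecasting

### 5.1 Chaos Beyond the Threshold

Let $\alpha>0$ and suppose that
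$$q(0)>\alpha\coth(\mu T/2). \tag{5}$$
A shift of time arranges this whenever $\max q>\alpha\coth(\mu T/2)$. Put $\omega=2\pi/T$ and fix $0<\varepsilon<\min\beta$. For a large population size $N$, choose
$$
\Lambda=\mu N,\qquad\gamma(t)=N\big(\beta(t)+\varepsilon\sin\omega t\big)-\frac{\sqrt N}{T}-\mu. \tag{6}
$$
Since $\mu\int_0^Tq=\int_0^T\beta$, we have $\int_0^Tf=\sqrt N$, and so $\mathcal R_0>1$.

For uniform solutions, define
$$
\chi(t)=\frac{\varepsilon(1-\cos\omega t)}{\omega},\qquad y=\frac{U+N\chi}{\sqrt N},\qquad r=\frac{\alpha(N-P)}{\sqrt N},\qquad \nu=\frac{\alpha\gamma I}{\sqrt N}.
$$
Then (2) reads
$$
\dot y=\frac1T-\frac\beta\alpha r-\frac h\alpha\nu,\qquad\dot r=-\mu r+\nu. \tag{7}
$$
Set $\rho=e^{-\mu T}$ and $a=\alpha^{-1}\int_0^T\beta e^{-\mu t}dt=(1-\rho)q(0)/\alpha$. Condition (5) says that $a-\rho>1$. Let $\delta=N^{-1/8}$, and let $\Pi_N$ be the solution map of (7) from time $\delta$ to time $T+\delta$.

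**Lemma 5.1.** *Write $b=y+1-ar$ and $b_+=\max(b,0)$. As $N\to\infty$, uniformly for initial data $(y,r)$ in compact subsets of $\mathbb R\times[0,\infty)$,*
$$\Pi_N(y,r)\to\Gamma(y,r):=(b-b_+,\ \rho r+b_+),\qquad\int_\delta^{T+\delta}\nu\,dt\to b_+.$$

**Theorem 2.** *Assume (5) and (6). For all large $N$, the following hold for every $G$ and $\sigma$.*

1. *Every seasonal cycle has a Floquet multiplier below $-1$.*
2. *There are an integer $n_0\ge1$ and disjoint compact sets $\mathcal B_0,\mathcal B_1$ of positive uniform states with the following property. For each $w\in\{0,1\}^{\mathbb Z}$, some solution lies in $\mathcal B_{w_i}$ at time $\delta+in_0T$ for every $i\in\mathbb Z$. Periodic sequences are realized by periodic solutions.*

The proofs are in Appendices A.5 and A.6. Part 2 gives infinitely many subharmonics and positive topological entropy.

Ordinary sinusoidal transmission already produces this behavior. Take $\beta(t)=\beta_0-\varepsilon\sin\omega t$. Then $\Lambda$ and $\gamma$ in (6) are constant, and $q(0)=\beta_0/\mu-\varepsilon\omega/(\mu^2+\omega^2)$. Theorem 2 therefore applies to every $\beta_0>\alpha\mu\coth(\mu T/2)$, with arbitrarily small amplitude $\varepsilon$.

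Theorems 1 and 2 combine as follows, using $h>\alpha$ and the fact that $\coth(\mu T/2)\downarrow1$ as $T\to\infty$.

**Corollary 1 (Sharp threshold).** *Fix $\alpha>0$, $\mu$, $T$, $\beta$, $G$ and $\sigma$. A linearly stable seasonal cycle exists for all positive continuous $T$-periodic $\Lambda,\gamma$ with $\mathcal R_0>1$ if and only if*
$$\max q\le\alpha\coth(\mu T/2).$$
*The same equivalence holds for global stability if $G$ is a single node or, more generally, if $\max q_G\le\alpha$. For constant $\beta$ and any $G$ and $\sigma$, global stability holds for all periods and all such $\Lambda,\gamma$ if and only if $\beta\le\alpha\mu$.*

Thus the restriction hidden in the proof of [1] is, up to its endpoint, the exact condition when the period is unrestricted.

### 5.2 A Lower Bound for Forecasting

For a uniform solution, the normalized number of new cases per node in season $j$ is
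$$Y_j=\frac{\alpha}{\sqrt N}\int_{(j-1/2)T}^{(j+1/2)T}\frac{\beta SI}{1+\alpha I}\,dt .$$

**Theorem 3.** *Assume (5) and (6). There are constants $c,C>0$, depending only on $a$ and $\rho$, such that the following holds for each $\eta\in(0,c)$ and all sufficiently large $N$. There are two positive uniform solutions on $\mathbb R$, with counts $Y_j,\widetilde Y_j\in[0,2]$, such that*

- *$|Y_j-\widetilde Y_j|\le\eta$ for every $j\le0$;*
- *$|Y_j-\widetilde Y_j|\ge c$ for some $1\le j\le C\log(1/\eta)$.*

Appendix A.7 contains the proof.

Suppose that a forecaster knows the graph, the true coefficients, and all past seasonal counts to within $\eta$. The two solutions can supply identical inputs, so on one of them it errs by at least $c/2$ within this horizon. This covers EGDL-Parallel and EGDL-Series with any window and any neural component, when their inputs and guide are computed from this information.

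## 6 Application to TB Study

We apply the criterion to the posterior means reported in [1], reading the time unit as one month. Then $T=12$ and $\mu\coth(\mu T/2)>1/6$.

| Fit | $\beta/\alpha$ | $\beta/(\alpha\mu)$ |
|---|---|---|
| Japan | $3.9\times10^{-3}$ | $75$ |
| China | $1.7\times10^{-4}$ | $0.028$ |

Keep $\alpha$ and $\mu$ at their fitted values, and add any annual forcing with $\mathcal R_0>1$. Recall that $q\le\max\beta/\mu$.

For China, the cycle is globally stable on every graph provided that $\beta(t)$ stays below 35 times its fitted value. The Japanese fit lies far outside the range $\beta<\alpha\mu$ of the comparison argument. Nevertheless, Theorem 1 applies provided that $\beta(t)$ stays below 40 times its fitted value. It gives linear stability on the prefecture graph, and global stability in cases 1–3.

## 7 Limitations and Future Scope

When $1\le\Theta<\coth(\mu T/2)$, we have not settled global stability for mobility rates outside cases 2 and 3. A nonuniform attractor might then coexist with the stable cycle. Node-dependent coefficients are not treated.

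Sharpness refers to the class of all recruitment and recovery rates, and is proved only for $\alpha>0$. A particular model can be stable beyond the threshold. Our examples have $\mathcal R_0\to1$, short infections and very deep troughs, so they do not describe TB itself. We do not claim that their horseshoes attract, and Theorem 3 is a worst-case bound.

## 8 Conclusion and Discussion

Under seasonal forcing, saturation guarantees a stable cycle in the MN-SIR model exactly up to $\max q=\alpha\coth(\mu T/2)$. For one population with $\mathcal R_0>1$, every epidemic converges to that cycle at or below the threshold, while chaos is possible immediately above it. For constant $\beta$ and long-lived hosts, the condition is approximately $\beta T/\alpha\le2$: the largest possible force of infection, accumulated over one period, should not exceed two. It can be checked from the fitted parameters before a seasonal guide is passed to a forecaster.

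## Appendix A: Mathematical Proofs

Auxiliary notation is local to each subsection unless stated otherwise. The constants $c,C>0$ may change from line to line.

### A.1 Proof of Lemma 4.1

The vector field preserves nonnegativity. At a node where $P$ is largest, $\partial_tP\le\max\Lambda-\mu P$. This gives the bound and global existence. Integrating (3) along a cycle shows that $\mathcal R_0>1$ is necessary.

We record a fact that is used again below.

**(F)** If $\dot Q\ge f_0-Ce^Q$, where $f_0$ is periodic with positive mean, then $\liminf Q$ is bounded below in terms of $f_0$ and $C$ alone.

Indeed, $z=e^{-Q}$ satisfies the linear inequality $\dot z\le-f_0z+C$.

Now let $\mathcal R_0>1$, and regard (2) on one node as a system on $\mathbb R^2$. Along any solution $P$ is bounded above, so $U$ grows at most linearly. Thus $I$ is bounded on bounded time intervals, and hence so are $|P|$ and $|U|$. All solutions therefore exist in the future.

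For a solution with $S\ge0$, the function $P\ge0$ is bounded and $I\le e^U\le e^Q$. By (3) and (F), $U$ is bounded below, and it is bounded above because $I\le P$. Massera's theorem gives a periodic solution. Its component $S^*$ is positive, because it is a periodic solution of a linear equation with positive source and positive decay rate. ∎

### A.2 Proof of Lemma 4.2

Replacing $(u,v,\phi(s,u))$ by $(-u,-v,-\phi(s,-u))$ preserves (H). We may therefore assume that $u>0$ on $(s_0,s_1)$. At a zero of $u$ we have $u'=v\ne0$, by uniqueness. Thus $A=v(s_0)$ and $B=-v(s_1)$ are positive. Put
$$m(s)=\phi(s,u(s)),\qquad K=\Big\lceil\frac{s_1-s_0}p\Big\rceil,\qquad d=Kp-(s_1-s_0)\in[0,p).$$
On $(s_0,s_1)$ we have
$$(u+v)'=-(1+H)m<0. \tag{8}$$

**Step 1: nested windows.** For $1\le k<K$, consider $u(s+kp)-u(s)$ on $[s_0,s_1-kp]$. It is positive at the left end and negative at the right end. At any zero, periodicity makes its derivative equal to $v(s+kp)-v(s)$, which is negative by (8). So it has exactly one zero $a_k$. Set
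$$b_k=a_k+kp,\qquad W_k=[a_k,b_k]\quad(k<K),\qquad W_K=[a_K,b_K]=[s_0,s_1].$$
Then $u(a_k)=u(b_k)$ for every $k$.

Discard the finitely many residue classes modulo $p$ that contain an endpoint of a window. Every other class has $K-1$ or $K$ points in $(s_0,s_1)$. By the previous paragraph, the values of $u$ at these points are distinct and form a unimodal sequence.

For $k<K$, the $k$ largest values thus occur at consecutive points $s,s+p,\dots,s+(k-1)p$. Either $s+kp>s_1$ or $u(s+kp)<u(s)$, and in both cases $s>a_k$. Similarly, either $s-p<s_0$ or $u(s-p)<u(s+(k-1)p)$, and in both cases $s-p<a_k$. Hence $W_k$ contains exactly the $k$ highest points of each class.

It follows that $W_1\subset\dots\subset W_K$. Put $J_k=W_k\setminus W_{k-1}$, with $W_0=\emptyset$. Its length is $p$ for $k<K$ and $p-d$ for $k=K$.

**Step 2: periodic layers.** On each class, let $m_k$ be the value of $m$ at the $k$th highest point, or zero if there is no such point. These are piecewise continuous $p$-periodic functions. Monotonicity and periodicity of $\phi$ give $m_1\ge\dots\ge m_{K+1}=0$. With $\psi_j=m_j-m_{j+1}\ge0$, we have
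$$m=\sum_{j=1}^K\psi_j\mathbf 1_{W_j}\quad\text{almost everywhere on }W_K.$$
The function $\psi_K$ vanishes on $(s_1,s_1+d)$, because those classes have only $K-1$ points. Writing $c_j=\int_0^p\psi_j$, we obtain from (8)
$$v(a_k)-v(b_k)=\int_{W_k}(1+H)m\ \ge\ (1+H_0)\sum_j\min(j,k)\,c_j. \tag{9}$$

Let $y_j\ge0$ be the periodic solution of $y_j'=-y_j+\psi_j$. Variation of constants gives $(1-e^{-p})y_j\le c_j$. For $j<K$, put $z_j=y_j(a_j)=y_j(b_j)$. For the last layer, $y_K(s_0)=e^{-d}y_K(s_1)>0$. We can therefore write
$$y_K(s_0)=z_K-\theta,\qquad y_K(s_1)=z_K+\theta,\qquad\theta=z_K\tanh(d/2),\qquad z_K>0.$$

On $W_K$ define
$$\tilde v=v+\sum_j(y_j-z_j)\mathbf 1_{W_j},\qquad D_k=\tilde v(a_k)-\tilde v(b_k),\qquad X_k=\sum_{j\ge k}z_j.$$
The function $\tilde v$ is continuous, with $\tilde v(s_0)=A-\theta$ and $\tilde v(s_1)=-B+\theta$. It satisfies
$$\tilde v'=-\tilde v-X_k\quad\text{almost everywhere on }J_k. \tag{10}$$
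For $k<K$, the terms with $j\ge k$ cancel in $D_k$ by periodicity, and those with $j<k$ vanish. Hence $D_k=v(a_k)-v(b_k)>0$. Also $D_K=A+B-2\theta$.

Put $\tau=\tanh(p/2)$ and $\lambda=(1+H_0)(1-e^{-p})$. Since $(1+\tau)(1-e^{-p})=2\tau$, hypothesis (H) gives $\lambda>2\tau$. Insert $c_j\ge(1-e^{-p})y_j(b_j)$ into (9). As $\theta\le\tau z_K$, this first yields
$$D_K\ge\lambda z_K-2\theta>0.$$
Next multiply (9) by $z_k$ and sum over $k$. Using $\sum_{j,k}\min(j,k)z_jz_k=\sum_kX_k^2$ and dropping nonnegative terms, we get
$$\sum_kz_kD_k\ge\lambda\sum_kX_k^2+(\lambda-2)\theta z_K. \tag{11}$$

**Step 3: an inequality on each layer.** Suppose that $e^sZ(s)$ is nonincreasing on $[0,l]$ and that $X\ge0$. We claim that
$$\int_0^lZ^2\ge2X\int_0^lZ-2\tanh(l/2)X^2. \tag{12}$$
Let $g(s)=2e^{-s}/(1+e^{-l})$. Then $\int_0^le^{-s}(g-1)=0$, and $g-1$ changes sign once, from positive to negative. Therefore $\int Z(g-1)\ge0$. Also $\int g^2=2\tanh(l/2)$. Expanding $\int(Z-Xg)^2\ge0$ proves (12).

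Now take $Z=\tilde v+X_k$ on $J_k$. By (10), $Z'=-Z$ on each of the at most two intervals that form $J_k$. When these intervals are joined end to end, $Z$ jumps by $-D_{k-1}<0$. So (12) applies with $l=|J_k|$ and $X=X_k$.

**Step 4: summation.** By (10), $\int_{J_k}Z=D_k-D_{k-1}$, where $D_0=0$. Hence $\sum_kX_k\int_{J_k}Z=\sum_kz_kD_k$. Using (10) and (12),
$$
\tfrac12(A-B)D_K=\tfrac12\big(\tilde v(s_0)^2-\tilde v(s_1)^2\big)=\sum_k\int_{J_k}Z(Z-X_k)\ge\sum_kz_kD_k-2\sum_k\tanh\frac{|J_k|}2\,X_k^2 .
$$
Write $\tau_1=\tanh(d/2)$ and $\tau_2=\tanh((p-d)/2)$. By (11) and $\lambda>2\tau$, the right side is at least
$$(\lambda-2\tau)\sum_kX_k^2+2z_K^2\,(\tau\tau_1-\tau_1+\tau-\tau_2).$$
The addition formula $\tau(1+\tau_1\tau_2)=\tau_1+\tau_2$ shows that the last bracket equals $\tau\tau_1(1-\tau_2)\ge0$. The first term is positive. Since $D_K>0$, we conclude that $B<A$. ∎

### A.3 Proof of Lemma 4.3

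Write $m=\phi(s,u)$. If $u\ge0$ on $[s_0,s]$, then $v(t)\le|v(s_0)|e^{-(t-s_0)}$ on that interval. Integrating (4) gives
$$|u(s)|+H_0\int_{s_0}^s|m|\le|u(s_0)|+|v(s_0)|,\qquad|v(s)|\le|v(s_0)|+\int_{s_0}^s|m|. \tag{13}$$
By symmetry, the same bounds hold if $u\le0$.

Suppose that $u$ eventually keeps one sign. Then $m$ is integrable, so $v\to0$ and $u+v$ converges. Thus $u$ converges. Its limit is zero, since otherwise $|m|$ would eventually be bounded away from zero.

Otherwise $u$ has simple zeros $s_n\to\infty$. By Lemma 4.2, $|v(s_n)|$ decreases to a limit $A$. Suppose that $A>0$. Pass to a subsequence along which $s_n$ converges modulo $p$ and $v(s_n)$ converges, and consider the solution with the limiting initial data. By (13), it exists for as long as $u$ keeps its sign.

- If it has a next zero, that zero is simple, and $|v|<A$ there by Lemma 4.2. Continuous dependence gives $|v(s_{n+1})|<A$ for large $n$ in the subsequence.
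- If it has no next zero, it tends to the origin by the previous case. The original solution then comes arbitrarily close to the origin during $(s_n,s_{n+1})$. Now (13) again gives $|v(s_{n+1})|<A$.

Both conclusions are impossible, so $A=0$. Applying (13) on each $[s_n,s_{n+1}]$ finishes the proof. ∎

### A.4 Proof of Theorem 1

**One node and linear stability.** Lemma 4.1 supplies a cycle. Since $H_0=1/\Theta>\tanh(\mu T/2)$, hypothesis (H) holds. By Lemma 4.3 the cycle attracts every uniform solution with $I>0$, so it is unique.

The linearization of (4) also satisfies (H), because $\partial_u\phi(s,0)>0$. All its solutions tend to zero, so both Floquet multipliers lie in the open unit disc. On a graph, split the linearization of (1) along the eigenvectors of $-\Delta$. An eigenvalue $\lambda\ge0$ multiplies these two multipliers by $e^{-\sigma\lambda T}\le1$. This proves linear stability and case 1.

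In the remaining cases, connectedness gives $I>0$ at every node for $t>0$. Shifting time by one period, we may assume this at $t=0$.

**Case 2.** The functions $U$ and $I$ have their maxima and minima at the same nodes. We have $\Delta I\le0$ at a maximum and $\Delta I\ge0$ at a minimum. Thus (2) gives, almost everywhere,
$$\frac d{dt}\operatorname{osc}U\le\beta\operatorname{osc}P-h\gamma\operatorname{osc}I.$$
Variation of constants gives
$$\operatorname{osc}P(t)\le e^{-\mu t}\operatorname{osc}P(0)+\int_0^te^{-\mu(t-s)}d_G(t-s)\gamma(s)\operatorname{osc}I(s)\,ds. \tag{14}$$
Substituting, integrating and exchanging the order of integration, we find
$$\operatorname{osc}U(t)+\int_0^t(h-q_G)\gamma\operatorname{osc}I\,ds\le\operatorname{osc}U(0)+q(0)\operatorname{osc}P(0).$$
So $\operatorname{osc}U$ is bounded and $\operatorname{osc}I$ is integrable. The latter is Lipschitz in time and therefore tends to zero. By (14), so does $\operatorname{osc}P$.

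Let $\bar Q$ be the average of $Q$ over the nodes. Green's formula gives $\sum_x(I^{-1}+\alpha)\Delta I\ge0$ and $\sum_x\Delta P=0$. Boundedness of $\operatorname{osc}U$ gives $\max_xI\le Ce^{\bar Q}$. Hence (3) yields $\dot{\bar Q}\ge f-Ce^{\bar Q}$. By (F), $I$ stays away from zero at every node.

The limit set of the orbit under the period map is therefore a compact invariant set of uniform states with $I>0$. On such states the cycle is asymptotically stable and attracts every point, so it attracts compact sets uniformly. The limit set must be the fixed point given by the cycle.

**Case 3.** Eventually $P\le1+\max\Lambda/\mu$. Since $\Delta I(x)\ge-\deg(x)I(x)$, equation (3) then gives
$$\partial_tQ\ge f-C\sigma-Ce^Q$$
at each node, with $C$ independent of $\sigma$ and of the solution. By (F), for small $\sigma$ all solutions eventually lie in one compact set $\mathcal K\subset\{S\ge0,\ I>0\}$ that does not depend on $\sigma$.

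At $\sigma=0$ the nodes decouple. By case 1, the period map is then a strict contraction, in a suitable norm, on a small ball around the fixed point. Some iterate sends $\mathcal K$ into the interior of that ball. The fixed point does not depend on $\sigma$, and both properties persist for small $\sigma$ by $C^1$ dependence on parameters. ∎

### A.5 Proof of Lemma 5.1

We have $cN\le\gamma\le CN$ and $1\le h/\alpha\le1+C/N$. Let the initial data be $(y_0,r_0)$, and put $b=y_0+1-ar_0$. By (7), $r\ge0$ and $y\le y_0+1$ throughout the period.

On $[\delta,T-\delta]$ we have $N\chi\ge cN^{3/4}$. Therefore
$$I\le e^U\le\exp\big(C\sqrt N-cN^{3/4}\big) \tag{15}$$
on that interval, and $\nu$ is negligible there. It follows that $y(T-\delta)=b+o(1)$ and $r(T-\delta)=\rho r_0+o(1)$.

On $[T-\delta,T+\delta]$, put $M(t)=\int_{T-\delta}^t\nu$. Then $y\le b-M+o(1)$. Fix $\eta>0$. Once $M\ge b_++2\eta$, we have $y\le-\eta$, and hence $\nu\le C\sqrt Ne^{-\eta\sqrt N}$. Thus
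$$M(T+\delta)\le b_++2\eta+o(1).$$
In particular $M$ and $r$ are bounded. On this short interval, (7) therefore gives
$$y=b-M+o(1),\qquad r=\rho r_0+M+o(1).$$

Suppose that $M(T+\delta)\le b-2\eta$. Then $y\ge\eta$ on the whole interval. For $|t-T|\le N^{-1/2}$ we have $N\chi\le C$, so $(1+\alpha)I\ge U\ge\eta\sqrt N-C$. This gives $\nu\ge c\eta N$ there, and so $M(T+\delta)\ge c\eta\sqrt N$. That is impossible for large $N$.

Since $M\ge0$ and $\eta$ is arbitrary, $M(T+\delta)\to b_+$. All the estimates are uniform on compact sets of data. ∎

### A.6 Proof of Theorem 2

**Instability.** Consider any seasonal cycle. Periodicity in (7) gives $r>0$, so $S<N$. Integrating (3) gives $\int_0^T(h+q)\gamma I=\sqrt N$, and hence $\int_0^T\gamma I\ge c\sqrt N$. At a maximum of $I$,
$$1+\alpha I=\frac{\beta S}{\gamma+\mu}\le C.$$
Thus $I\le C$ everywhere and $y(0)\le C$. Since $\dot y\le1/T$, estimate (15) holds on $[\delta,T-\delta]$. For $\kappa=\alpha\gamma I/(1+\alpha I)$, we conclude that
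$$\int_\delta^{T-\delta}\kappa\to0,\qquad\int_{T-\delta}^{T+\delta}\kappa\to\infty,$$
uniformly over all cycles.

The linearization of (7) is
$$\dot\xi=-\frac\beta\alpha\zeta-\frac h\alpha\kappa\xi,\qquad\dot\zeta=-\mu\zeta+\kappa\xi .$$
Across $[\delta,T-\delta]$, its solution map tends to $(\xi,\zeta)\mapsto(\xi-a\zeta,\rho\zeta)$.

On $[T-\delta,T+\delta]$ we have $\frac d{dt}(2|\xi|+|\zeta|)\le C|\zeta|-\kappa|\xi|$. For bounded data, $\xi$, $\zeta$ and $\int\kappa|\xi|$ are therefore bounded. As $h/\alpha\to1$, the sum $\xi+\zeta$ changes by $o(1)$. Also $|\xi(T+\delta)|\le Ce^{-\int\kappa}+C\delta\to0$. So this solution map tends to $(\xi,\zeta)\mapsto(0,\xi+\zeta)$.

The product of the two limits has eigenvalues $0$ and $\rho-a<-1$. This proves part 1.

**A horseshoe for $\Gamma$.** Put $b_k(r)=k-a(1+\rho+\dots+\rho^{k-1})r$. The zeros $t_k$ of these functions increase strictly to infinity. Set $t_0=0$. For $r\in(t_{k-1},t_k)$, the numbers $b_1(r),\dots,b_{k-1}(r)$ are negative and $0<b_k(r)\le1$. Therefore
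$$\Gamma^k(0,r)=(0,F(r)),\qquad F(r)=\rho^kr+b_k(r).$$
The map $F$ is defined on $[0,1/(1-\rho)]$ outside a finite set and takes values in that interval. It is piecewise affine, with slopes of modulus at least $a-\rho>1$.

Choose $m$ with $(a-\rho)^m\ge12$. The domain of $F^m$ consists of finitely many open intervals, called branches. On each branch $F^m$ is affine and the $m$ return times are constant. Divide $[0,1/(1-\rho)]$ into closed cells of equal length $l$, where $l$ is less than the length of every branch.

The interior of each cell contains a closed interval of length $l/3$ that lies in one branch. Its image under $F^m$ has length at least $4l$. The image thus contains three consecutive cells, and in particular two disjoint cells. Draw arrows from the original cell to these two.

Choose a cell $J$ in a terminal strongly connected component of this finite directed graph. The two arrows leaving $J$ extend to loops $\mathsf A$ and $\mathsf B$ based at $J$. The concatenations $\mathsf{AB}$ and $\mathsf{BA}$ use the same number $n_0$ of iterates of $\Gamma$. Pulling $J$ back along them gives closed intervals $J_0,J_1\subset\operatorname{int}J$. They are disjoint, because their images under $F^m$ lie in disjoint cells. We have
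$$\Gamma^{n_0}(0,r)=(0,F_i(r))\qquad(r\in J_i),$$
where $F_i$ maps $J_i$ affinely onto $J$ with slope of modulus at least 2.

The last of these iterates has $b>0$. So for small $\epsilon_0>0$, the first component of $\Gamma^{n_0}$ vanishes on the rectangles $\mathcal B_i=[-\epsilon_0,\epsilon_0]\times J_i$.

**Passage to the differential equation.** By Lemma 5.1, $\Pi_N^{n_0}\to\Gamma^{n_0}$ uniformly on these rectangles. Taking $\epsilon_0$ small and then $N$ large, we obtain two properties.

- The first component of $\Pi_N^{n_0}$ lies in $(-\epsilon_0,\epsilon_0)$ on $\mathcal B_i$.
- The second component lies strictly below $J_0\cup J_1$ when $r$ is one endpoint of $J_i$, and strictly above it when $r$ is the other.

For a sequence $w$ of period $k$, consider the equations
$$\Pi_N^{n_0}(y_i,r_i)-(y_{i+1},r_{i+1})=0\qquad(i\in\mathbb Z/k\mathbb Z)$$
on the box $\prod_i\mathcal B_{w_i}$. Pair the first component with the variable $y_{i+1}$ and the second with $r_i$. The two properties are then the sign conditions of the Poincaré–Miranda theorem, which gives a periodic orbit. An arbitrary sequence is realized by periodic approximation and compactness.

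On the rectangles, $N-P=O(\sqrt N)$ and $I=o(1)$ by (15). Hence $S>0$ there, and all these solutions are positive for all time. Uniform solutions solve (1) on every graph. ∎

### A.7 Proof of Theorem 3

Keep the notation of A.6. For a solution from Theorem 2(2), write $r_j=r(jT+\delta)$. All error terms below are uniform in time and in the sequence $w$.

The first component of $\Gamma^{n_0}$ vanishes on the rectangles, so $y=o(1)$ at the times $\delta+in_0T$. Since $\Gamma$ is Lipschitz,
$$r_{(i+1)n_0}=F_{w_i}(r_{in_0})+o(1). \tag{16}$$
The incidence equals $\dot I+(\gamma+\mu)I$. By Lemma 5.1 and (15),
$$Y_j=r_j-\rho r_{j-1}+o(1),\qquad\text{so}\qquad r_j=\sum_{i\ge0}\rho^iY_{j-i}+o(1). \tag{17}$$
Moreover $Y_j\le1+o(1)$, because $y\le o(1)$ and $r\ge0$ at the start of each period.

Take two sequences that agree for $i<k$ and differ at $i=k$, and take solutions that realize them. The slopes of $F_0$ and $F_1$ have modulus at least 2. Running (16) backwards therefore gives
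$$|r_{in_0}-\tilde r_{in_0}|\le2^{i-k}|J|+o(1)\qquad(i\le k).$$
By Lemma 5.1 and (17), $|Y_j-\widetilde Y_j|\le C2^{-k}+o(1)$ for all $j\le0$. This is at most $\eta$ for a suitable $k=O(\log(1/\eta))$ and all large $N$.

On the other hand, $|r_{kn_0}-\tilde r_{kn_0}|\ge\operatorname{dist}(J_0,J_1)$. By (17), for large $N$ some $j\le kn_0$ satisfies
$$|Y_j-\widetilde Y_j|\ge c:=\tfrac12(1-\rho)\operatorname{dist}(J_0,J_1).$$
Here $c\le1/2$. Since $\eta<c$, this index $j$ is positive. ∎
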